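# The Worst Case of the Bienstock–Zuckerberg Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bienstock–Zuckerberg algorithm solves linear programs consisting of precedence constraints and a few side constraints. It alternates between a maximum closure problem, whose solution refines a partition of the $n$ variables, and a small LP over that partition. To keep this LP small it periodically discards old refinements. In practice it often converges in under twenty iterations. We determine how badly it can behave when each refinement is the binary one given by the closure.

With a single side constraint, we show that the algorithm can take $2^{\Omega(\sqrt n)}$ iterations if it retains only recent partitions, even those of the last $\Theta(n)$ iterations. When it consolidates at every iteration, predicting a given iterate is PSPACE-complete. With two side constraints, we prove a bound of $2^{n^{\Omega(1)}}$ when a bounded number of recent partitions and of best partitions are retained, as in the original implementation. If nothing is discarded, the worst case with two side constraints is $\Theta(n)$, already for polynomially bounded data.

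All of the bounds survive small perturbations of the right hand side. The side constraints in our instances have coefficients of both signs.

## 1 Introduction

### 1.1 Background

#### 1.1.1 Problem Definition

The linear programs studied here have one variable in $[0,1]$ for each node of a directed graph, a constraint $x_i\le x_j$ for each arc, and $q$ further linear equations called side constraints. They include the LP relaxations of open pit mine scheduling and of resource constrained project scheduling. Dualizing the side constraints leaves a maximum closure problem, which is a minimum cut problem [P76].

#### 1.1.2 The Convergence Question

The algorithm of Bienstock and Zuckerberg [BZ15] maintains a partition of the nodes. It solves the LP with all variables in each part set equal, uses the resulting duals to find a maximum closure, and splits every part along that closure. A consolidation step replaces the partition by the one defined by the current solution, possibly refined by some earlier partitions. Without consolidation, the restricted LP may grow into the original one.

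Bienstock and Zuckerberg prove finite convergence and leave the rate as an open problem (their Section 8). For one side constraint, their Corollary 93 bounds the number of iterations logarithmically in the data and the accuracy. It also asserts that the last three closures and the last solution suffice for this bound. Their Appendix B leaves the case of several side constraints unresolved.

#### 1.1.3 Previous Work

Muñoz et al. [MEGMQR18] cast the algorithm as column generation with a larger master problem than that of Dantzig and Wolfe, and find it considerably faster in experiments. With one side constraint, ordinary column generation takes polynomially many iterations; see [MZ00] for constrained shortest paths. The lower bounds in [BZ15, Lemmas 68 and 69] are at most linear in the number of side constraints. Nemirovski's example for Kelley's method [N04] is exponential, but the dimension of its multipliers grows.

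Our results play the role for this algorithm that [KM72], and later [APR14], [DS15] and [FS15], play for the simplex method. One of our tools combines two known ideas. Carstensen [C83] showed that a minimum cut can change exponentially often along a line. Goldschlager, Shaw and Staples [GSS82] evaluated circuits by maximum flows with geometrically scaled capacities.

### 1.2 Overview

We prove three lower bounds. In each, the partitions are built only from the closures and solutions that the algorithm has found.

1. With **one** side constraint, if only the partitions of the last $s$ iterations are retained, then $2^b$ iterations can be needed on $O(b^2+s)$ nodes (Corollary 10). In fact the algorithm can be made to carry out any polynomial space computation. This disproves the assertion about the last three closures, and shows that the algorithm can be exponentially slower than ordinary column generation.
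2. With **two** side constraints, $n/2-1$ iterations can be needed on polynomially bounded data, whatever is retained (Theorem 13). So the logarithmic bound does not extend beyond one side constraint.
3. With **two** side constraints, $2^b$ iterations can be needed on instances of size polynomial in $b$ and $s$, even if the $s$ partitions with the best lagrangian values are retained along with the last $s$ (Theorem 14).

The constructions share one mechanism. A group of nodes with very large weights controls the lagrangian. Through precedence arcs, it dictates which of the nodes with small weights enter the closure. The restricted LP can make little or no use of the large nodes. Refinement, however, detaches the small ones from them, and these determine later duals. The large nodes thus steer the algorithm while permitting only slight progress.

### 1.3 Roadmap

Section 2 states the algorithm and a criterion for verifying an iteration. Section 3 shows how a closure problem can read a multiplier and evaluate a circuit on it. Sections 4 and 5 treat one and two side constraints, and are independent of each other. Section 6 lists what remains open.

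## 2 The Algorithm and Its Memory

**Definition 1 : General Precedence Constrained Problem.** *Given a directed graph $(\mathcal N,\mathcal A)$ with $n$ nodes and a system $Dx=d$ of $q$ equations, GPCP is*

$$\max\{c^Tx:\ Dx=d,\ \ x_i\le x_j\ \ \forall (i,j)\in\mathcal A,\ \ 0\le x\le 1\}.$$

**Notation 2** If $(i,j)\in\mathcal A$, we say that $i$ *requires* $j$. A *closure* is a set containing every node that its members require. We identify sets with their incidence vectors. The *weight* of a vector $x$ at $\mu$, and its lagrangian value, are

$$w_\mu(x)=(c-D^T\mu)^Tx,\qquad \ell_x(\mu)=w_\mu(x)+\mu^Td .$$

Thus $Dx=d$ exactly when the affine function $\ell_x$ is constant. A vector is *measurable* for a partition if it is constant on each part.

The *lagrangian partition* of a closure $S$ is $\{S,\mathcal N\setminus S\}$. The *solution partition* of $x$ has as its parts the nodes at 0, the nodes at 1, and the connected components of the fractional nodes under the binding arcs.

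**GPCP Algorithm** [BZ15, Section 3.4.1]. Set $\mu^0=0$. For $k=1,2,\dots$, until optimality is certified:

1. Find a heaviest closure $S_k$ at $\mu^{k-1}$.
2. Choose a partition $\Pi_k$ that refines the lagrangian partition of $S_k$ and, if $k>1$, the solution partition of $x^{k-1}$.
3. Solve GPCP over the $\Pi_k$-measurable vectors, obtaining $x^k$ and duals $\mu^k$ for the side constraints.

In all of our runs $\Pi_{k-1}$ refines the solution partition of $x^{k-1}$. Declining to consolidate is therefore one of the choices permitted in Step 2.

**Definition 3 : Memory.** *A run has memory $s\ge1$ if each $\Pi_k$ is no finer than the common refinement of the lagrangian partitions of iterations $k-s,\dots,k$ and the solution partitions of iterations $k-s,\dots,k-1$. It has memory $s$ with records if it may also use the $s$ lagrangian partitions with the smallest values $\ell_{S_j}(\mu^{j-1})$ so far.*

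**Notes:**

**1.** Consolidating at every iteration gives memory 1. Never consolidating gives memory $\infty$ and at most $n+1$ iterations, since the number of parts keeps increasing.

**2.** The "vanilla" implementation of [BZ15, Section 7] consolidates when there are more than 2500 parts. It retains six recent solution partitions and the six best lagrangian partitions. Each iteration between consolidations adds a part, so this implementation has constant memory with records.

We specify instances by giving each node's weight as an affine function of $\mu$. Replacing $c$ by $c-D^T\mu_*$ translates all multipliers, so we may start the algorithm at any point $\mu_*$.

Every instance has a node *root*, required by all others, and a node *top*, which requires all others. A closure is *proper* if it is neither $\emptyset$ nor $\mathcal N$. Equivalently, it contains the root and not the top.

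**Lemma 4** *Let $\Pi$ be no finer than $\Pi^+$, and let $x$ be feasible. Let $y_1,\dots,y_q$ be vectors with $Dy_1,\dots,Dy_q$ linearly independent. Suppose that:*

*(1) $x$ and the $y_i$ are $\Pi$-measurable, and each $x\pm\epsilon y_i$ satisfies the precedence and box constraints for small $\epsilon$;*

*(2) $w_\mu(y_i)=0$ for all $i$, and every heaviest $\Pi^+$-measurable closure at $\mu$ lies in $x+\mathrm{span}\{y_i\}$.*

*Then $x$ and $\mu$ are the unique primal solution and side constraint duals of the problem restricted to $\Pi$.*

**Proof:** A $\Pi^+$-measurable vector satisfying the precedence and box constraints is a convex combination of $\Pi^+$-measurable closures, namely its level sets. By (2), $x$ maximizes $w_\mu$ over these vectors, and every maximizer lies in $x+\mathrm{span}\{y_i\}$. As $x$ is feasible, $(x,\mu)$ is an optimal pair.

Any optimal $x'$ is also a maximizer and satisfies $Dx'=Dx$, so $x'=x$. For any optimal $\mu'$, the vector $x$ maximizes $w_{\mu'}$ in the restricted lagrangian. Then (1) gives $w_{\mu'}(y_i)=0$ for all $i$, so $\mu'=\mu$. ■

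Two remarks will be used without further mention. First, when Lemma 4 gives $x^k\ne x^{k-1}$, the objective has strictly increased, so the algorithm could not have stopped at $x^{k-1}$.

Second, in each application one of the heaviest measurable closures is proper, and differs from the unique heaviest proper closure $S$ at $\mu$. Since $\emptyset$ and $\mathcal N$ are measurable, $S$ is then the unique heaviest closure. So, except at the starting point, we need only compare proper closures in Step 1.

## 3 Closures That Compute

**Lemma 5** *Given a Boolean circuit with $b$ inputs and $g$ gates, one can construct in polynomial time a graph with $O(b^2+g)$ nodes, including one for each output. The weights are affine functions of a parameter $\lambda$, with integer coefficients of $O(b(b+g))$ bits, and:*

*(1) For each integer $0\le\lambda<2^b$, one closure $W(\lambda)$ is heavier than every other by at least 1. It contains an output node exactly when that output is 1 on the binary digits of $\lambda$.*

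*(2) For each real $\lambda<0$, the closure $W(0)$ is heavier than every other by at least 1.*

We call this graph the *network* of the circuit.

**Proof:** We first build a sequence of threshold gates. Gate $v$ has a signal

$$\sigma_v=\alpha_v(\lambda)+\sum_{u<v}\beta_{uv}\xi_u,\qquad \beta_{uv}\ge0,$$

with $\alpha_v$ affine. Its value is $\xi_v=1$ if $\sigma_v>0$, and $\xi_v=0$ otherwise. For $i=b-1,\dots,0$, introduce gates $a_i$ and $\bar a_i$ with the respective signals

$$2\Big(\lambda-2^i-\sum_{j>i}2^j(1-\bar a_j)\Big)+1,\qquad -2\Big(\lambda-2^i-\sum_{j>i}2^ja_j\Big)-1 .$$

By induction, $a_i$ is digit $i$ of $\lambda$ and $\bar a_i=1-a_i$.

By De Morgan's laws, the circuit can be evaluated from these values with $O(g)$ AND and OR gates. Their signals are $2\xi+2\xi'-3$ and $2\xi+2\xi'-1$. Constants have signal $\pm1$.

Let $r$ be the total number of gates. For integer $\lambda$ in the stated range and any $\xi\in\{0,1\}^r$, all signals are odd and have absolute value at most $A=2^{b+3}$. Put $\kappa=2A+1$ and consider

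$$F(\xi)=\sum_{v=1}^r\kappa^{r-v}\,\xi_v\,\sigma_v(\xi,\lambda).$$

Suppose that $\xi$ first differs from the correct evaluation at gate $v$. It loses at least $\kappa^{r-v}$ in term $v$. In the later terms it gains less than $2A\kappa^{r-v}/(\kappa-1)=\kappa^{r-v}$. So the correct evaluation is the unique maximizer of $F$.

Now express $F$ as a selection problem [R70]. Gate $v$ becomes a node of weight $\kappa^{r-v}\alpha_v(\lambda)$. Each $\beta_{uv}>0$ becomes a node of weight $\kappa^{r-v}\beta_{uv}$ that requires $u$ and $v$. A heaviest closure contains every node of the second kind that it can. It is therefore unique, and integrality gives the margin in (1).

For (2), only the $a_i$ have weights increasing in $\lambda$, and only the $\bar a_i$ have weights decreasing in $\lambda$. The closure $W(0)$ contains every $\bar a_i$ and no $a_i$. Its lead over any other closure therefore cannot shrink as $\lambda$ decreases. ■

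We will build instances in stages, over a stated region of multipliers. The *size* of a node is the largest absolute value of its weight in that region. A *dominant* constant is the least integer that is at least ten times the total size of the nodes created so far. The root and top are always created last.

## 4 One Side Constraint

### 4.1 Programs

For $X\subseteq\{0,\dots,m-1\}$ let $\nu(X)=\sum_{j\in X}(-2)^j$. If $X$ is nonempty, the sign of $\nu(X)$ is that of its highest term.

**Definition 6 : Program.** *A program is a sequence $X_0,\dots,X_N$ of nonempty proper subsets of $\{0,\dots,m-1\}$, with a circuit that computes $X_{i+1}$ from $X_i$, such that:*

*(1) $X_0$ is the set of odd positions;*

*(2) $X_i\subset X_{i+1}$ for even $i$, and $X_i\supset X_{i+1}$ for odd $i$;*

*(3) $\nu(X_i)$ is strictly increasing.*

Put $\lambda_i=\nu(X_i)-\nu(X_0)$. Its binary digits are the incidence vector of $X_i$ with the odd positions complemented. We may therefore regard the circuit as reading $\lambda_i$.

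**Theorem 7** *Given a program whose circuit has $g$ gates, and $s\ge1$, one can construct a GPCP with one side constraint in time polynomial in $m$, $g$ and $s$. It has $O(m^2+g+s)$ nodes, among them $z_0,\dots,z_{m-1}$, and integer data of $O(m(m+g)+s\log s)$ bits.*

*Every run with memory $s$ performs at least $1+N(s+3)$ iterations, in which the closure, primal solution and multiplier are unique. For $0\le i<N$, the closure of iteration $2+i(s+3)$ contains $z_j$ exactly when $j\in X_{i+1}$. All of this remains true if $d$ is changed by less than 1.*

The multiplier will swing between two ends of an interval. At the right end the algorithm adds nodes to the current set $X_i$, and at the left end it removes nodes. After each change it is delayed until it has forgotten the partitions involved.

### 4.2 The Instance

Put $P=s+2$, $R=P+4$ and $G=2R+4$. The region of multipliers is $|\mu|\le R+1$.

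The *register* $\Gamma$ consists of the nodes $z_j$, with constant weights $G(-2)^j$, and three further nodes $t,\bar t,e$ with

$$w_\mu(t)=1-G-2\mu,\qquad w_\mu(\bar t)=G-1-2\mu,\qquad w_\mu(e)=2\mu .$$

Throughout the region, $t$ is negative and $\bar t$ is positive. We identify $X_i$ with $\{z_j:j\in X_i\}$.

The *right machine* consists of the following nodes, created in the order shown. Each $M$ is a new dominant constant, and each $f_j$ has its own. After creating the $f_j$, we also fix $\alpha$ as $G$ times a dominant constant.

| Nodes | Weight | Arcs | At rest |
|---|---|---|---|
| $f_1,\dots,f_P$ | $M(\mu-j)$ for $f_j$ | $f_j$ requires all of $\Gamma$, except that $f_1$ does not require $t$ | out |
| $r_v$, for $v\in\Gamma$ | $M(P+3-\mu)$ | $v$ requires $r_v$ | in |
| a network | $M$ times its weights at $\lambda=\alpha(\mu-R)/G$ | the output for $v\in\Gamma$ requires $v$; every node requires the switch | out |
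| the *latch* | $M(P+1-\mu)$ | none | in |
| the *switch* | $M(\mu-P-2)$ | requires the latch | out |

On input $\lambda_i$ with $i$ even, the network outputs the set $X_{i+1}\cup\{t,\bar t,e\}$.

The *mirror image* of a weighted graph is obtained by reversing all arcs and replacing each weight $w_\mu$ by $-w_{-\mu}$. Its closures are the complements of the original closures. Mirroring exchanges the weights of $t$ and $\bar t$, preserves that of $e$, and negates those of the $z_j$.

To obtain the *left machine*, apply the table to the mirrored register, with $t$ and $\bar t$ exchanged, and then mirror back. On input $\lambda_i$ with $i$ odd, its network outputs $\Gamma\setminus X_{i+1}$. Corresponding nodes of the two machines are created together, with the same constants. We write $\bar f_j$ for the counterpart of $f_j$. Mirroring exchanges "in" and "out".

Let $C$ consist of the root and the machine nodes that are in when at rest. Define

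$$T_i=C\cup X_i\cup\{\bar t\}\quad(i\text{ even}),\qquad T_i=C\cup X_i\cup\{\bar t,e\}\quad(i\text{ odd}).$$

Put $d=\alpha-1$, and choose the weights of the root and top so that

$$\ell_\emptyset=d\mu,\qquad \ell_{\mathcal N}=-d\mu,\qquad \ell_{T_i}=\alpha R+G\lambda_i-(-1)^i\mu. \tag{1}$$

The root fixes $\ell_{T_0}$, the other $\ell_{T_i}$ follow from the register weights, and the top fixes $\ell_{\mathcal N}$. Mirroring preserves the form of (1) and exchanges even and odd $i$. It therefore suffices to analyze even $i$.

### 4.3 The Lagrangian Solutions

Fix an even $i<N$. Let $U$ consist of the switch and $W(\lambda_i)$, and put

$$E=(X_{i+1}\setminus X_i)\cup\{t,e\},\qquad Z=\{z_0,\dots,z_{m-1}\}\setminus X_{i+1},\qquad F_j=\{f_1,\dots,f_j\}.$$

The set $Z$ is nonempty. The weight of $E$ is the constant $G(\lambda_{i+1}-\lambda_i)+1-G\ge1$. Define

$$A=(T_i\cup E\cup U)\setminus\{r_v:v\in Z\},\qquad B_j=T_i\cup\Gamma\cup F_j,$$

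except that $B_P$ omits the latch and $B_1$ omits $t$.

**Lemma 8** *For $0\le\mu\le R+1$, the unique heaviest proper closure is:*

*(a) $A$, if $\mu=R+G\lambda_i/\alpha$, or if $i=0$ and $R-\frac12<\mu<R$;*

*(b) $B_P$, if the switch together with some nodes created before the latch has weight zero;*

*(c) $B_j$, if $j+\frac12<\mu<j+1$ and $1\le j<P$.*

**Proof:** Putting a machine at rest always leaves a proper closure closed. For $\mu\le0$, doing so to a right machine that is not at rest increases the weight. Indeed the $r_v$ and the latch are positive, the $f_j$ are negative, and the switch is negative and outweighs the network. By symmetry the left machine is at rest for $\mu\ge0$, and it then places no restriction on $\Gamma$.

(a) The switch outweighs all earlier nodes, so it and the latch are in. By Lemma 5, an error in the network costs at least the network's constant. This exceeds anything to be gained among the earlier nodes. So the network takes the state $W(\lambda_i)$, which forces in $\Gamma\setminus Z$ and the corresponding $r_v$. Each other $r_v$ is negative and outweighs $\Gamma$ and the $f_j$ together, so it is out. Hence $Z$ is out, and so is every $f_j$.

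(b) Let $M$ be the constant of the latch. The weights of the switch and of any part of the network are each at most $M/10$ in absolute value. In particular $|\mu-P-2|<\frac15$, so the latch has weight below $-\frac45M$. The latch is therefore out, along with the switch and the network. The $r_v$ are positive. Every $f_j$ is positive and outweighs $\Gamma$.

(c) The switch is negative and outweighs the network, so both are out. The latch and the $r_v$ are positive. The $f_l$ with $l>j$ are negative, and the others are positive and outweigh $\Gamma$. Finally $t$ is negative, and is forced in exactly when $j\ge2$. ■

### 4.4 The Restricted Problems

*Phase $i$* consists of $P+1$ iterations with closures $A,B_P,\dots,B_1$. In each of them the solution is $x=T+\theta Q$ with $0<\theta<1$, where $T$ and $Q$ are given below. The new multiplier is the zero of $w_\mu(Q)$. For odd $i$, the phase is the mirror image.

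| Closure | $T$ | $Q$ | New multiplier |
|---|---|---|---|
| $A$ | $T_i$ | $E\cup U$ | within $\frac15$ of $P+2$ |
| $B_j$, $j\ge2$ | $T_i\cup E$ | $Z\cup F_j$ | in $(j-\frac12,\,j)$ |
| $B_1$ | $T_{i+1}$ | $\mathcal N\setminus T_{i+1}$ | $-R-G\lambda_{i+1}/\alpha$ |

**Lemma 9** *In a run with memory $s$, phase $i-1$ is followed by phase $i$, for $1\le i<N$.*

**Proof:** Take $i$ even. In the first two rows, dominance shows that $w_\mu(Q)$ is negative at the left end of the stated interval and positive at the right end. The last multiplier follows from (1). The previous phase ended at $R+G\lambda_i/\alpha$. So Lemma 8 yields the stated closures, provided that each restricted problem has the stated solution. We verify this by Lemma 4 with $y_1=Q$.

*Feasibility.* Both $T$ and $T\cup Q$ are closures. In the first two rows, $\ell_T$ has slope $-1$ and $w_\mu(Q)$ has slope greater than 2. In the last row the slopes are $1$ and $-\alpha$. So $\ell_x$ is constant for some $\theta\in(0,1)$, also after $d$ is changed by less than 1.

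*Measurability.* Each $Q$ is connected: through the switch and the outputs, through the $f_l$, or through the top. The solution partition is therefore $T$, $Q$ and the rest. In each row, $T$ and $Q$ are unions of parts obtained by splitting the preceding solution partition along the new closure. This gives condition (1) of Lemma 4.

*The last row.* Since $P=s+2$, only the iterations with closures $B_{s+1},\dots,B_1$ are remembered. Let $\Pi^+$ have the parts

$$T_{i+1},\qquad \{t\},\qquad Z\cup\{f_1\},\qquad \{f_l\}\ \ (l\ge2),$$

and one further part, which contains the top. The sets $\{t\}$, $Z\cup\{f_1\}$ and $\{f_l\}$ are negative at the new multiplier. So $T_{i+1}$ is the unique heaviest proper measurable closure. By (1), it ties with $\mathcal N$ and beats $\emptyset$.

*The first two rows.* Apply the mirror image of the last paragraph to the previous phase. Everything remembered from it is measurable once we distinguish $T_i$ and its subsets

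$$\{\bar t\},\qquad X_i\cup\{\bar f_1\},\qquad \{\bar f_l\}\ \ (l\ge2).$$

These subsets are positive for $\mu\ge0$.

In the first row, take as parts of $\Pi^+$ these subsets, the set $\{r_v:v\in Z\}$, and $Q$. In the second row, take also $E$, the latch, $U$, and each $\{f_l\}$ with $l>j$. In both rows two parts remain: the rest of $T$, which contains the root, and the rest of $\mathcal N$, which contains the top. Every remembered partition is no finer than $\Pi^+$.

At the new multiplier, each listed part inside $T$ is positive, and each listed part outside $T\cup Q$ is negative. The heaviest proper measurable closures are thus $T$ and $T\cup Q$. They beat $\emptyset$ and $\mathcal N$, because $\ell_T\ge\alpha R-\mu>d\mu$ for $0\le\mu<R$. This gives condition (2) of Lemma 4. ■

**Proof of Theorem 7:** It remains to start the run. Take $\mu_*=-\frac74$. By the mirror image of Lemma 8(c), the heaviest proper closure there is

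$$T_*=T_0\setminus(X_0\cup\{\bar f_1\}).$$

It beats $\emptyset$ and $\mathcal N$, since by (1) $T_0$ already does. Moreover

$$w_\mu(T_*)=\alpha(R-\mu)-w_\mu(X_0\cup\{\bar f_1\}),$$

and the subtracted term lies in $(0,\alpha/10]$ for $0\le\mu\le R+1$. So the first restricted problem has the solution $\theta T_*$, with multiplier in $(R-\frac12,R)$. By Lemma 8(a), the second closure is $A$.

The second partition is generated by $T_*$ and $A$. The argument for the first row applies with $T=T_*$ and $Q=E\cup U\cup X_0\cup\{\bar f_1\}$. This $Q$ is connected. The slope of $\ell_{T_*}$ is negative, and is much smaller in absolute value than that of the switch. Lemma 8(b) then gives the closure $B_P$.

From here phase 0 proceeds as in the table. Indeed $T_0\cup E=T_*\cup(Q\cap B_P)$, and the first two iterations are measurable for the partitions $\Pi^+$ used in the second row.

Lemma 9 now gives all $N$ phases, each of $s+3$ iterations. The first closure of phase $i$ meets $\{z_0,\dots,z_{m-1}\}$ in $X_{i+1}$.

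Each $f_j$ adds $O(\log s)$ bits to the constants, and Lemma 5 accounts for the rest. Multiplying the translated objective by 4 makes it integer. ■

### 4.5 Consequences

For a binary string $u$ of fixed length, let

$$\phi(u)=\{2j:u_j=1\}\cup\{2j+1:u_j=0\}.$$

If $u<v$ as numbers, then the highest element of $\phi(v)\setminus\phi(u)$ is even, and the highest element of $\phi(u)\setminus\phi(v)$ is odd. Hence any increasing sequence $0=u^0<u^1<\cdots$ of strings with a leading zero gives sets

$$X_{2i}=\phi(u^i),\qquad X_{2i+1}=\phi(u^i)\cup\phi(u^{i+1}) \tag{2}$$

that satisfy Definition 6, once a circuit is supplied.

**Corollary 10** *For all $b,s\ge1$ there is a GPCP with one side constraint, $n=O(b^2+s)$ nodes and $O(n\log n)$-bit integer data, on which every run with memory $s$ takes at least $2^b$ iterations.*

**Proof:** Take $u^i=i$ for $0\le i<2^b$. In $X_{2i+1}$, the digits that change are those represented twice. The highest of them becomes 1 and the others become 0. So both kinds of step are computed with $O(b)$ gates. Apply Theorem 7. ■

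Taking $s=b^2$ gives memory $\Theta(n)$ and $2^{\Omega(\sqrt n)}$ iterations.

**Corollary 11** *Suppose that the algorithm consolidates at every iteration and breaks ties by a fixed polynomial time rule. Given a GPCP with one side constraint, a node $v$, and an integer $k$ in binary, it is PSPACE-complete to decide whether $v\in S_k$.*

**Proof:** The state between iterations has polynomial size, so the run can be simulated in polynomial space.

For hardness, take a polynomial space Turing machine whose halting configurations repeat forever. Encode its initial configuration as zero. Let $u^i$ consist of a leading zero, the counter $i$, and two fields holding configurations. In step $i$, overwrite field $(i+1)\bmod 2$ with the successor of the other field.

From $X_{2i+1}$ in (2) we can read $i$ and the unchanged field, and so compute $X_{2i+2}$. This gives a program with a circuit of polynomial size. Choose the counter long enough for the machine to halt, and let $v$ represent the acceptance bit. ■

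**Notes:**

**1.** Every closure in these runs violates the side constraint by at least 1. By (1), each phase raises the objective by at least 1. Thus neither the violation nor the gap becomes small for exponentially many iterations, even when the last three closures are retained. This contradicts the last assertion of [BZ15, Corollary 93].

**2.** The first assertion of that corollary, in which nothing is discarded, is not affected. It applies to Dantzig–Wolfe column generation, which therefore solves the instances of Corollary 10 in polynomially many iterations.

## 5 Two Side Constraints

The runs of Section 4 revisit the same multipliers, and retaining records would interfere with them. With two side constraints we can avoid revisiting any point.

### 5.1 A Zigzag

Write $\mu=(\lambda,h)$, and in this section number the iterations from 0. Let $H\ge4$, and let $h_0,\dots,h_{N+2}$ be integers with $|h_j-(-1)^jH|\le H/4$. Put

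$$p_j=(j,h_j),\qquad p_*=(5(N+2),0).$$

The region of multipliers is $0\le\lambda\le5(N+2)$, $|h|\le2H$. For $-1\le k\le N$ define

$$\Delta_k=|h_{k+1}|+|h_{k+2}|,\qquad g_k(\lambda,h)=\Delta_k(k+1-\lambda)+|h_{k+1}|+(-1)^kh .$$

Since $\frac32H\le\Delta_k\le\frac52H$, we have

$$g_k(p_k)>0\ \ (k\ge0),\quad g_k(p_{k+1})=g_k(p_{k+2})=0,\quad g_k(p_j)<0\ \ (j\ge k+3),\quad g_k(p_*)<0. \tag{3}$$

The nodes will be split into a closure $C$ containing the root and its complement $O$ containing the top. Choose the weights of the root and top, and then $d$, so that

$$w_\mu(C)=-g_{-1},\qquad w_\mu(O)=g_0,\qquad \ell_C=\lambda+\text{constant}.$$

**Lemma 12** *For $1\le k\le N$, let $Q_k\subset C$ be a connected set without the root, such that $C\setminus Q_k$ is closed and $w_\mu(Q_k)=-g_k$. Let $W_k\subset O$. Suppose that:*

*(a) the unique heaviest proper closure is $C$ at $p_*$, and $S_k=(C\setminus Q_k)\cup W_k$ at $p_k$;*

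*(b) $Q_j$ and $Q_k$ are disjoint and nonadjacent when $0<|j-k|\le s+1$;*

*(c) if $k<N$ and a closure meets $O$ in a nonempty subset of $\bigcup_{k-s-1\le j\le k}W_j$, then that subset is negative at $p_{k+1}$.*

*Consider a run from $p_*$ that has memory $s$ and may also retain $\{C,O\}$. For $0\le k<N$, iteration $k$ has a unique solution and the unique multiplier $p_{k+1}$. This remains true if each entry of $d$ is changed by at most $1/(10H)$.*

**Proof:** By (a) and (3), the first closure is $C$. Put $y_{-1}=-C$, $y_0=O$, and $y_k=-Q_k$ for $k\ge1$. Then $w_\mu(y_k)=g_k$. We claim that

$$x^k=C+\theta y_{k-1}+\theta' y_k .$$

The gradient of $g_k$ is $(-\Delta_k,(-1)^k)$, and consecutive gradients are linearly independent. Since $\ell_C$ has gradient $(1,0)$, the side constraints hold for $\theta=\theta'=1/(\Delta_{k-1}+\Delta_k)$. After the stated change in $d$, they still hold for some $\theta,\theta'\in(0,\frac12)$.

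For $k\ge1$, the vectors $C$ and $y_{k-1}$ are measurable for the preceding solution partition, by induction and (b). Also $Q_k=C\setminus S_k$. This gives condition (1) of Lemma 4, which is immediate for $k=0$.

Let $\Pi^+$ be generated by $C$ and the $S_j$ with $\max(1,k-s-1)\le j\le k$. By (b), its parts inside $C$ are these $Q_j$ and the part containing the root. Let $K$ be a proper $\Pi^+$-measurable closure, and evaluate weights at $p_{k+1}$.

By (3), $K\cap C$ is no heavier than $C$, and ties only if it omits no $Q_j$ with $j<k-1$. Since $K$ misses the part containing the top, (c) shows that $K\cap O$ is empty or negative. By (3) again, $\emptyset$ is lighter than $C$ unless $k=0$, when they tie. Likewise $\mathcal N$ is lighter than $C$ unless $k\le1$, when they tie.

All heaviest measurable closures therefore lie in $C+\mathrm{span}\{y_{k-1},y_k\}$, and Lemma 4 applies. ■

### 5.2 Unlimited Memory

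**Theorem 13** *For every $N\ge1$ there is a GPCP with two side constraints, $n=2N+2$ nodes and integer data bounded by a polynomial in $n$, on which every run with memory $\infty$ takes at least $N$ iterations. This remains true under sufficiently small perturbations of $d$, of order $1/n^2$.*

**Proof:** Put $H=100(N+2)^2$ and $h_j=(-1)^j(H-j^2)$. For $1\le k\le N$, let $Q_k$ be a single node of weight $-g_k$. Then take a dominant $M$. Let $W_k$ be a single node that requires every $Q_j$ with $j\ne k$ and has weight

$$M\big(1+2((-1)^kh-H+2k\lambda-k^2)\big).$$

The set $C$ consists of the root and the $Q_k$.

At $p_j$ with $j\equiv k\pmod 2$, the weight of $W_k$ is $M(1-2(j-k)^2)$. At the other $p_j$, and at $p_*$, it is negative. So among these points, $W_k$ is nonnegative only at $p_k$, where it outweighs all the $Q_j$. By (3), $Q_k$ is negative at $p_k$, and every $Q_j$ is positive at $p_*$.

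Conditions (a), (b) and (c) of Lemma 12 thus hold with $s=\infty$. ■

Without consolidation, the worst case is therefore $\Theta(n)$. In these runs the objective rises by exactly 1 per iteration, and each $S_k$ violates the second side constraint by $2M+1$. The relative gap and the relative violation both stay above $n^{-O(1)}$ for $\Omega(n)$ iterations. So the logarithmic bound of [BZ15, Corollary 93] fails for two side constraints.

### 5.3 Keeping the Best Partitions

We now replace the nodes $Q_k$ by subsets of a few reusable registers, and the nodes $W_k$ by closures of networks.

**Theorem 14** *For all $b,s\ge1$ there is a GPCP with two side constraints and encoding length polynomial in $b$ and $s$, on which every run with memory $s$ with records takes at least $2^b$ iterations. This remains true under sufficiently small perturbations of $d$.*

**Proof:** Put $N=2^b$, and let $P$ be the least even integer with $P\ge s+3$.

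*The points.* Take the network of a circuit with $b+2$ inputs and $P$ outputs, in which output $p$ is 1 exactly when $\lambda\equiv p\pmod P$. Multiply its weights by $N+2$, and call it the *clock*. Let $V(j)$ be its maximum closure weight at $\lambda=j$.

Let $H$ be the least power of two for which $H/4$ is at least $N+2$ plus the total size of the clock. Set

$$h_j=(-1)^j\big(H-V(j)+N+1-j\big).$$

*The registers.* The set $C$ consists of the root and $P$ registers, indexed by $0,\dots,P-1$. Register $p$ has a *head* of weight $3H\lambda-(-1)^ph$. The head requires the other nodes of the register, its *digits*. These have weights $-2^i\lambda$ for $2^i\le H$, and $-2^i$ for $2^i\le\frac52H(N+2)$.

Let $Q_k$ consist of the head of register $k\bmod P$, the digits of the first kind that spell $3H-\Delta_k$, and those of the second kind that spell $\Delta_k(k+1)+|h_{k+1}|$. Then $w_\mu(Q_k)=-g_k$, and condition (b) of Lemma 12 holds.

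*The remaining nodes.* The number $V(j)$ is computable in polynomial time. Hence a circuit of polynomial size decides from $k$ which register nodes lie outside $Q_k$. Call its network the *writer*, and let each output require its register node.

For each sign $\sigma=\pm1$, create a copy of the writer scaled by a dominant $M$. Then take a dominant $M'$. For each $\sigma$, create a copy of the clock scaled by $M'$, and a switch of weight $M'(\sigma h-H)$. All writer and clock nodes of sign $\sigma$ require this switch. These nodes and the top form $O$.

*Condition (a).* Consider $p_k$ with $1\le k\le N$, and let $\sigma=(-1)^k$. The switch of sign $\sigma$, with its clock in the correct state, has weight $M'(N+1-k)\ge M'$. With any other state of the clock, the weight is lower by at least $M'(N+2)$, and so is at most $-M'$. For the opposite sign, the weight is at most $-M'$ in every state.

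A heaviest proper closure therefore uses only the sign $\sigma$, with the correct clock. By the choice of $M$, it also has the correct writer. Call this subset of $O$ $W_k$. It forces in $C\setminus Q_k$. No part of $Q_k$ is added, since its digits are negative and, by (3), so is the whole.

At $p_*$, both switches with their clocks have weight at most $-M'$. Every digit is negative there, but a full register has weight greater than $5H(N+2)-5H(N+2)=0$. So the heaviest proper closure is $C$.

*Condition (c).* As $P\ge s+3$, the clock output $(k+1)\bmod P$ belongs to none of $W_{k-s-1},\dots,W_k$. No subset of their union has the correct clock at $p_{k+1}$. The estimates above then give (c).

*The records.* For $1\le k\le N$,

$$\ell_{S_k}(p_k)=\text{constant}+k+M'(N+1-k)+\eta_k,\qquad|\eta_k|\le M'/10,$$

where $\eta_k$ comes from the writer and $Q_k$. These values strictly decrease, also after the perturbation permitted in Lemma 12. So each record is either the initial closure $C$ or one of the last $s$ closures. Lemma 12 therefore applies, and gives $N$ iterations. ■

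By Note 2 of Section 2, the vanilla implementation of [BZ15], in exact arithmetic, takes $2^{n^{\Omega(1)}}$ iterations on these instances.

## 6 Further Work

Our exponential bounds cover rules that retain recent partitions and, with two side constraints, records. They do not cover every rule for choosing a bounded number of old partitions. Whether some such rule guarantees polynomially many iterations is open. Nor do the bounds cover refinements drawn from other sources, such as closures computed at additional multipliers.

Our side constraints have coefficients of both signs, as blending constraints do, and our graphs are not the slope graphs of actual pits. The results show that a guarantee explaining the algorithm's practical speed needs an assumption beyond a small number of side constraints and unique duals. Nonnegative capacity constraints and the geometry of the pit are the natural candidates.

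## References

[APR14] I. Adler, C. Papadimitriou and A. Rubinstein, On simplex pivoting rules and complexity theory, *Proceedings of IPCO* (2014).

[BZ15] D. Bienstock and M. Zuckerberg, A new LP algorithm for precedence constrained production scheduling, manuscript, May 2015.

[C83] P. Carstensen, Complexity of some parametric integer and network programming problems, *Mathematical Programming* **26** (1983), 64–75.

[DS15] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, *Proceedings of SODA* (2015).

[FS15] J. Fearnley and R. Savani, The complexity of the simplex method, *Proceedings of STOC* (2015).

[GSS82] L. Goldschlager, R. Shaw and J. Staples, The maximum flow problem is log space complete for P, *Theoretical Computer Science* **21** (1982), 105–111.

[KM72] V. Klee and G. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press (1972), 159–175.

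[MEGMQR18] G. Muñoz, D. Espinoza, M. Goycoolea, E. Moreno, M. Queyranne and O. Rivera, A study of the Bienstock–Zuckerberg algorithm: applications in mining and resource constrained project scheduling, *Computational Optimization and Applications* **69** (2018), 501–534. arXiv:1607.01104.

[MZ00] K. Mehlhorn and M. Ziegelmann, Resource constrained shortest paths, *Proceedings of ESA* (2000).

[N04] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer (2004), Section 3.3.

[P76] J.C. Picard, Maximal closure of a graph and applications to combinatorial problems, *Management Science* **22** (1976), 1268–1272.

[R70] J.M.W. Rhys, A selection problem of shared fixed costs and network flows, *Management Science* **17** (1970), 200–207.
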